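# Parallel Boosting on Rare Features: Tight Bounds for the Squared Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BOOM algorithm of Mukherjee, Canini, Frongillo and Singer was designed for rare but informative features, yet its guarantee concerns the total loss. We determine how far the guarantee can be improved when the mean residual must be small on every feature. We consider unregularized least squares with labels in $[-1,1]$, binary features of frequency at least $\gamma$, and at most $\kappa$ features per example. We allow any method in which the features apply a common rule to their own frequencies and gradient histories. For $\kappa\ge3$ and $t\le1/(32\gamma)$ passes, the best worst-case bound on the largest mean residual is $\Theta(\min\{1,\log\kappa/\sqrt{\gamma t^3}\})$. With BOOM's step sizes and any momentum that does not increase the loss, it is $\Theta(\min\{1,\sqrt{\kappa/\gamma}/t\})$. For $\kappa=2$ and $t\le\gamma^{-1/2}/8$ it drops to $\Theta(\min\{1,\log(1/\gamma)/t\})$, a rate that BOOM does not attain.

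**Keywords:** parallel boosting, momentum, rare features, lower bounds.

## 1 Introduction

Large sparse datasets have long tails. In the two largest regression problems studied by Mukherjee et al. [12], nine features in ten occur in fewer than 7000 of several billion examples. Their algorithm, BOOM, serves such features by combining the per-feature step sizes of parallel boosting [4] with Nesterov's momentum [14]. It reduces the excess loss at the rate $1/t^2$, a guarantee later refined by Fercoq and Richtárik [5]. The total loss, however, can be nearly optimal while the model is wrong on every example that contains some rare feature.

We therefore study the *bias* of a feature, the mean residual of the examples that contain it, and ask how many passes are needed to make every bias small. This is the multiaccuracy requirement of Hébert-Johnson et al. [7], imposed on a linear model with the features as the groups.

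The closest work concerns dense problems. Karmarkar, O'Carroll and Sidford [8] solve $\ell_2$–$\ell_1$ matrix games to accuracy $t^{-3/2}$ with $t$ matrix–vector products, and Kornowski and Shamir [9] prove a matching lower bound. Both results hold up to polylogarithmic factors that depend on the dimension. The companion rate $t^{-3}$ for minimization over the $\ell_1$ ball is due to Ouyang [15] for quadratics, and is studied for general smooth functions in [11]. The exponent $3/2$ below is thus not new. The hard matrices of [9], however, are dense and Gaussian, and they are hard because the target accuracy is small. They do not tell us whether rarity alone slows down learning on sparse binary data.

We show that it does, as soon as an example may have three features. The table gives the best bias that can be guaranteed, up to absolute constants and capped at 1. The classes of methods are defined in Sec. 2. The last column is for a small fixed bias, fixed $\kappa$, and $\gamma\to0$.

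| Data and methods | Range of $t$ | Bias | Passes |
|---|---|---|---|
| $\kappa\ge3$, linear methods that do not increase the loss | $t\le1/(32\gamma)$ | $\sqrt{\kappa/\gamma}/t$ | $\gamma^{-1/2}$ |
| $\kappa\ge3$, all parallel methods | $t\le1/(32\gamma)$ | $\log\kappa/\sqrt{\gamma t^3}$ | $\gamma^{-1/3}$ |
| $\kappa=2$, all parallel methods | $t\le\gamma^{-1/2}/8$ | $\log(1/\gamma)/t$ | $\log(1/\gamma)$ |

BOOM has the rate in the first row, so retuning its momentum cannot help. A nonlinear rule gains a factor $\sqrt t$ and replaces $\sqrt\kappa$ by $\log\kappa$, and no parallel method gains more. Our main construction is a *lever*, a dataset in which frequent features can be fitted only by giving large weights to rare ones. The power of three-variable equations to amplify weights is familiar from structured linear systems [10] and array scaling [6]. Here the amplification must be balanced against decaying frequencies, so that the bias stays constant.

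Sec. 2 fixes the model and Sec. 3 builds the lever. Secs. 4 and 5 prove the lower bounds for linear and for general methods, and Sec. 6 gives the matching algorithm. Sec. 7 treats $\kappa=2$, and Sec. 8 lists what remains open.

## 2 Problem Setting

A dataset is a finite list of examples $(\mathbf x_i,y_i)\in\{0,1\}^n\times[-1,1]$ with masses $\mu_i>0$ of total at most 1. Masses play the role of repetition counts. Write $X$ for the data matrix and $\langle\mathbf r,\mathbf r'\rangle_\mu=\sum_i\mu_ir_ir_i'$. The loss, the frequency of feature $j$, and its bias are

$$\mathcal F(\mathbf w)=\tfrac12\|X\mathbf w-\mathbf y\|_\mu^2,\qquad L_j=\sum_i\mu_ix_{i,j},\qquad b_j(\mathbf w)=-\nabla\mathcal F(\mathbf w)_j/L_j .$$

Let $B(\mathbf w)=\max_j|b_j(\mathbf w)|$, so that $B(\mathbf 0)\le1$. The class $\mathcal D(\kappa,\gamma)$ contains the datasets with at most $\kappa$ features per example and with $L_j\ge\gamma$ for all $j$. By Cauchy–Schwarz,

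$$\|X\mathbf w\|_\mu^2\le\kappa\sum_jL_jw_j^2 . \tag{1}$$

Rescaling all masses does not change the biases, so our constructions normalize the masses last. The letter $c$ denotes positive absolute constants.

*Parallel methods.* A parallel method with $t\ge1$ passes computes

$$w_{s,j}=\Phi_s(L_j;\,g_{0,j},\dots,g_{s-1,j}),\qquad \mathbf g_s=\nabla\mathcal F(\mathbf w_s),$$

for $s=0,1,\dots$, and outputs $\mathbf w_t$. The functions $\Phi_s$ are arbitrary. In the lower bounds they may be chosen with full knowledge of the dataset, so line searches and other global statistics are free. The only restriction is that features with equal frequencies and equal histories receive equal weights. BOOM, FISTA, conjugate gradients, L-BFGS and batch AdaGrad, started at zero, are all of this form.

*Linear methods.* Let $L=\operatorname{diag}(L_j)$, $P=L^{-1}\nabla^2\mathcal F$ and $M=XL^{-1}X^\top\operatorname{diag}(\mu)$. The operator $M$ is self-adjoint for $\langle\cdot,\cdot\rangle_\mu$, and by (1) the spectra of $P$ and $M$ lie in $[0,\kappa]$. A linear method outputs $\mathbf w_t=q(P)\mathbf b(\mathbf 0)$, where $q$ is a polynomial of degree less than $t$ that may depend on the data. Such a method is parallel. The class covers step sizes proportional to $1/L_j$ with arbitrary momentum. With $p(\lambda)=1-\lambda q(\lambda)$, the residual is $p(M)\mathbf y$ and the vector of biases is $p(P)\mathbf b(\mathbf 0)$.

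Without regularization, BOOM is Nesterov's method in rescaled coordinates. It is linear, and its polynomial depends only on $t$ and $\kappa$. Its auxiliary functions give $\mathcal F(\mathbf w_t)\le\mathcal F(\mathbf 0)$ [12, Eqs. (12), (13)]. On a convex function of curvature at most $\kappa$, Nesterov's method has excess loss at most $4\kappa\|\mathbf w^*\|^2/(t+2)^2$ [14, Thm. 2.2.2]. Applying both facts to $\frac\lambda2(w-1)^2$ yields

$$p(\lambda)^2\le\min\{1,\ 8\kappa/(\lambda t^2)\}\qquad\text{for }0<\lambda\le\kappa . \tag{2}$$

Since $\sum_jL_jb_j(\mathbf w_t)^2=\langle\mathbf y,Mp(M)^2\mathbf y\rangle_\mu$, BOOM guarantees

$$B(\mathbf w_t)\le3\sqrt{\kappa/\gamma}\,/\,t . \tag{3}$$

## 3 Ladders and Levers

We bound the bias from below with a test vector $\mathbf u$, through

$$|\langle\nabla\mathcal F(\mathbf w),\mathbf u\rangle|\le B(\mathbf w)\sum_jL_j|u_j| . \tag{4}$$

*Ladders.* A ladder has levels $k=0,\dots,N$, with masses $c_k>0$, marks $\eta_k\in\{0,1\}$, and gains $G_k$, where $G_0=1$ and $G_k/G_{k-1}\in\{1,2\}$. Each level has a left and a right feature. It also has a left and a right example, each of mass $c_k/2$ and label $(-1)^k\eta_k$.

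An example contains the feature on its own level and side. For $k\ge1$ it also contains both features of level $k-1$ if $G_k=2G_{k-1}$, and only the one on its side otherwise. Thus no example has more than three features. The matrix $X$ is unit triangular, so the labels can be fitted exactly.

Let $\bar w_k$ be the mean of the two weights on level $k$, and define

$$z_k=(-1)^k\bar w_k/G_k,\qquad z_{-1}=0,\qquad R_k=\sum_{l\le k}\frac1{c_lG_l^2}.$$

**Lemma 1.** *On a ladder, every $\mathbf w$ satisfies*

$$B(\mathbf w)\ \ge\ \frac{\left|\sum_k\eta_k/G_k-z_N\right|}{2\sum_kc_kG_kR_k}.$$

*Proof.* The mean prediction on level $k$ is $(-1)^kG_k(z_k-z_{k-1})$. Let $\mathbf u$ equal $(-1)^kG_kR_k$ on both features of level $k$. It predicts $(-1)^k/(c_kG_k)$ on both examples of that level. Therefore

$$-\langle\nabla\mathcal F(\mathbf w),\mathbf u\rangle=\sum_k\big(\eta_k/G_k-z_k+z_{k-1}\big)=\sum_k\eta_k/G_k-z_N .$$

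Moreover $\sum_jL_j|u_j|=\sum_i\mu_i\sum_jx_{i,j}|u_j|\le2\sum_kc_kG_kR_k$. Now apply (4). □

**Lemma 2.** *Suppose that $\eta_k=0$ for $k>N-t$. Take two disjoint copies of the ladder and negate the labels of the second. On this dataset, the output of every parallel method with $t$ passes obeys the bound of Lemma 1 with $z_N$ replaced by $0$.*

*Proof.* The gradient on level $k$ involves only the labels on levels $k,k+1$ and the weights on levels $k-1,k,k+1$. By induction on $s$, the two copies therefore have the same $\mathbf w_s$ on all levels $k\ge N-t+s$, and the same $\mathbf g_s$ on all levels $k>N-t+s$.

Let $\tilde{\mathbf w}$ be half the difference of the outputs on the two copies. It vanishes on level $N$. Its biases on the first copy are half the differences of the biases of the two outputs. Hence $B(\tilde{\mathbf w})\le B(\mathbf w_t)$, and Lemma 1 applies to $\tilde{\mathbf w}$. □

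*The lever.* Fix $\nu=32\gamma$ and assume $\nu t\le1$. The lever of height $d$ and arm $\ell$ is the ladder with

$$N=d+\ell,\qquad G_k=2^{\min\{k,d\}},\qquad c_k=\nu+3^{-k},$$

and with a mark on level 0 only. Write $G=2^d$. Because 3 lies strictly between 2 and 4, the two series that matter both converge, and

$$R_N\le4+\frac{\ell}{\nu G^2},\qquad \sum_kc_kG_k\le3+\nu G(\ell+2). \tag{5}$$

Every frequency is at least $\nu/2$, and the total mass is at most $\frac32+\nu(d+\ell+1)$. Any dataset with such frequencies and total mass at most 16 has minimum frequency at least $\gamma$ after normalization.

## 4 The Limits of Momentum

By Lemma 1, a small bias on a lever requires weights of order $G$ at its top. We add a second component to the data which keeps a linear method from producing such weights.

Let $\rho=\lfloor\kappa/2\rfloor$. The new component has examples $i=-2t,\dots,2t$, each of mass $1/t$, and disjoint groups of $\rho$ features. Example $i$ contains groups $i$ and $i+1$. Its label is $(-1)^i$ for $i\ge0$ and $0$ otherwise.

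Beside this path we place a lever with $\ell=0$ and with the least $d\ge0$ such that $G\ge42t/\sqrt{\nu\rho}$. Then $G\le1+84t/\sqrt{\nu\rho}\le85\nu^{-3/2}$, so $\nu(d+1)\le9$ and the total mass is at most $5+\frac32+9<16$. All frequencies are at least $\nu/2$.

Consider a linear method with $\mathcal F(\mathbf w_t)\le\mathcal F(\mathbf 0)$. Since $\|\mathbf y\|_\mu^2\le5$, we have $\|X\mathbf w_t\|_\mu^2\le20$. Here $X\mathbf w_t=f(M)\mathbf y$ with $f(\lambda)=\lambda q(\lambda)$.

Multiply coordinate $i$ of the path by $(-1)^i$. The labels become a unit step. In the rows $|i|<2t$, the operator $M$ becomes the convolution with symbol $\lambda(z)=\frac\rho2(2-z-z^{-1})$. The predictions with $|i|\le t$ are unaffected by the ends of the path, so they are the coefficients of the Laurent polynomial $f(\lambda(z))/(1-z)$. Its exponents lie in $[-t,t-1]$, and the squares of its coefficients sum to at most $20t$.

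On the unit circle $\lambda(z)=\frac\rho2|1-z|^2$, and Cauchy–Schwarz gives

$$\frac\rho2\,\lambda q(\lambda)^2=\left|\frac{f(\lambda(z))}{1-z}\right|^2\le40t^2\qquad\text{for }0<\lambda\le2\rho .$$

For $\lambda>2\rho$ we use $\lambda q(\lambda)^2\le f(\lambda)^2/(2\rho)$ instead. Summing over the eigenvectors of $M$,

$$\sum_jL_jw_{t,j}^2=\langle\mathbf y,Mq(M)^2\mathbf y\rangle_\mu\le\frac{400t^2}\rho+\frac{10}\rho\le\frac{410t^2}{\rho}.$$

The left side is at least $\nu\bar w_d^2$, so $|z_d|\le1/2$ by the choice of $G$. Lemma 1 and (5) give $B(\mathbf w_t)\ge1/(48+32\nu G)$. Since $\nu G\le1+84t\sqrt{\nu/\rho}$, we have proved that (3) is tight.

**Theorem 1.** *Let $\kappa\ge3$ and $1\le t\le1/(32\gamma)$. There is a dataset in $\mathcal D(\kappa,\gamma)$ on which every linear method with $t$ passes and $\mathcal F(\mathbf w_t)\le\mathcal F(\mathbf 0)$ has*

$$B(\mathbf w_t)\ge c\min\{1,\ \sqrt{\kappa/\gamma}/t\}.$$

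## 5 The Limits of Parallel Methods

A general method can produce large weights at once, so we make it wait instead. Throughout this section, $d$ is the least nonnegative integer with $G^2\ge t/\nu$, and $\ell\le t$. Then $\nu(d+1)\le\nu G\le2\sqrt{\nu t}\le2$, and the lever has mass at most $9/2$.

*Three features per example.* Take $\ell=t$. Then $R_N\le5$, and Lemma 2 with (5) gives

$$B(\mathbf w_t)\ge\frac1{30+60\sqrt{\nu t^3}} . \tag{6}$$

This argument uses only the fact that information about the labels advances by one level per pass.

*Many features per example.* Let $\kappa\ge32$, $K=\min\{t,\lfloor\log_2\kappa\rfloor-4\}$ and $\ell=\lceil t/K\rceil$. We keep the masses $c_k$ and gains $G_k$ of the lever, but make each level of the arm take $K$ passes to cross.

A *bundle* is a set of 8 features. Level $k$ now consists of $2^{K_k}$ bundles, where $K_k=1$ for $k\le d$ and $K_k=K$ for $k>d$. We identify vectors that are constant on bundles with vectors indexed by bundles. Let $\mathbf 1_k$ be the indicator of level $k$, with $\mathbf 1_{-1}=\mathbf 0$.

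In each level choose nested sets of bundles $J_0\supset\dots\supset J_{K_k}$, starting with the whole level and halving each time. For $i=1,\dots,K_k$, form the Haar vector that equals $1$ on $J_i$, equals $-1$ on $J_{i-1}\setminus J_i$, and vanishes elsewhere. List these vectors by level, and then by $i$, as $\boldsymbol\psi_0,\dots,\boldsymbol\psi_{N'}$. Here $N'=d+\ell K\ge t$. They are orthogonal to each other and to every $\mathbf 1_k$. Writing $k(s)$ for the level of $\boldsymbol\psi_s$, put

$$\boldsymbol\xi_0=\boldsymbol\psi_0,\qquad\boldsymbol\xi_s=\boldsymbol\psi_s-\frac{G_{k(s)}}{G_{k(s-1)}}\boldsymbol\psi_{s-1}.$$

Chains of differences of hidden orthogonal vectors are standard in lower bounds [9,14]. We must realize this one by binary examples without exposing the supports of the $\boldsymbol\xi_s$.

The examples of level $k$ have total mass $c_k$ and the following distribution. Draw independent uniform signs $\sigma_s$ for all $s$ with $k(s)=k$, and set $\boldsymbol\zeta=\sum_s\sigma_s\boldsymbol\xi_s$. In each bundle $\beta$ of levels $k-1$ and $k$, switch on a uniformly random set of $4+\zeta_\beta$ features. The label is $\sigma_0$ if $k=0$, and $0$ otherwise.

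This is well defined. On a bundle of level $k$, the Haar vectors of that level take successive values of the form $1,\dots,1,-1,0,\dots$, so $|\zeta_\beta|\le1+2+1$. On level $k-1$ we have $|\zeta_\beta|\le2$. An example has at most $2^{K+4}\le\kappa$ features. Each eligible feature is on with probability $1/2$, so the frequencies are constant on levels and at least $\nu/2$.

For $\mathbf w$ constant on bundles, averaging over the signs gives

$$\mathcal F(\mathbf w)=\frac12\sum_sc_{k(s)}\big(\langle\boldsymbol\xi_s,\mathbf w\rangle-[s=0]\big)^2+8\sum_kc_k\langle\mathbf 1_{k-1}+\mathbf 1_k,\mathbf w\rangle^2 . \tag{7}$$

By symmetry, the true gradient at such a point is constant on bundles, and it equals $1/8$ of the gradient of (7).

*What the method can see.* Let $E_s$ be the span of all the $\mathbf 1_k$ and of $\boldsymbol\psi_0,\dots,\boldsymbol\psi_{s-1}$. Each Haar vector splits one set of bundles in two, so $E_s$ consists exactly of the vectors that are constant on the cells of a partition. It is therefore closed under coordinate-wise functions.

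If $\mathbf w\in E_s$, then $\langle\boldsymbol\xi_{s'},\mathbf w\rangle=0$ for $s'>s$, and (7) shows that $\nabla\mathcal F(\mathbf w)\in E_{s+1}$. The vector of frequencies lies in $E_0$. By induction $\mathbf w_s\in E_s$ for all $s\le t$, and hence $\langle\boldsymbol\psi_{N'},\mathbf w_t\rangle=0$.

*The test vector.* Let $R'_s=\sum_{s'\le s}1/(c_{k(s')}G_{k(s')}^2)$. Then $R'_s\le4+\ell K/(\nu G^2)\le6$. We construct $\mathbf u$ with

$$\langle\mathbf 1_k,\mathbf u\rangle=0\ \text{ for all }k,\qquad\langle\boldsymbol\psi_s,\mathbf u\rangle=G_{k(s)}R'_s\ \text{ for all }s .$$

On level $k$ the prescribed values form a sequence $0<f_1\le\dots\le f_{K_k}\le6G_k$. Put $U_0=0$ and $U_i=(U_{i-1}+f_i)/2$, so that $U_{i-1}\le U_i\le f_i$. Spread the amount $U_{i-1}-U_i$ evenly over $J_{i-1}\setminus J_i$, and put $U_{K_k}$ on the last bundle. Then $\mathbf u$ sums to $U_i$ over $J_i$, and its $i$-th Haar coefficient is $2U_i-U_{i-1}=f_i$, as required.

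The absolute values of $\mathbf u$ over the bundles of level $k$ sum to $2U_{K_k}\le12G_k$, with no factor of $K$. By (5) and $\ell+2\le4t/K$,

$$\sum_jL_j|u_j|\le\sum_k\frac{c_k}2\cdot8\cdot24G_k\le96\left(3+\frac{8\sqrt{\nu t^3}}K\right). \tag{8}$$

Finally, $\langle\boldsymbol\xi_s,\mathbf u\rangle=1/(c_{k(s)}G_{k(s)})$. The derivative of (7) at $\mathbf w_t$ in the direction $\mathbf u$ thus telescopes to $\langle\boldsymbol\psi_{N'},\mathbf w_t\rangle/G-1=-1$. By (4), $B(\mathbf w_t)$ is at least the reciprocal of the right side of (8).

If $K=t$, this is at least a constant, because $\nu t\le1$. Otherwise $K\ge\frac16\log_2\kappa$. Together with (6) for $3\le\kappa<32$, we obtain our main lower bound.

**Theorem 2.** *Let $\kappa\ge3$ and $1\le t\le1/(32\gamma)$. There is a dataset in $\mathcal D(\kappa,\gamma)$ on which every parallel method with $t$ passes has*

$$B(\mathbf w_t)\ge c\min\Big\{1,\ \frac{\log\kappa}{\sqrt{\gamma t^3}}\Big\}.$$

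## 6 A Matching Method

Let $A=XL^{-1/2}$, whose columns $\mathbf a_j$ are unit vectors for $\|\cdot\|_\mu$, and let $A^\dagger\mathbf r=(\langle\mathbf a_j,\mathbf r\rangle_\mu)_j$. The *edge vector* of $\mathbf w$ is $A^\dagger(\mathbf y-X\mathbf w)$. Its entries are $\sqrt{L_j}\,b_j(\mathbf w)$.

Our method accumulates edge vectors in a momentum vector $\mathbf v$ and keeps every coordinate of $\mathbf v$ bounded. It borrows four devices. Subspace search cancels first-order terms, as in Nemirovski [13]. The potential is Spencer's hyperbolic cosine [17]. Coordinates that reach a threshold are frozen, as in Beck and Fiala [2]. Steps of little progress are charged to what they reveal about the matrix, as in [8].

The method maintains a subspace $V$ of prediction vectors. To *insert* $\mathbf d\in\mathbb R^n$ means to add $A\mathbf d$ to $V$. A first pass at $\mathbf 0$ gives $A^\dagger\mathbf y$. Each insertion costs one pass, at $L^{-1/2}\mathbf d$, and gives $A^\dagger A\mathbf d$. These data determine all projections used below. Every vector in $\mathbb R^n$ that is computed depends on a feature only through its frequency, its history and global scalars, so the method is parallel. Products and functions of vectors are coordinate-wise.

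**Algorithm 1.** Corrective boosting with bounded momentum

1. Set $V=\{\mathbf 0\}$ and $\mathbf v=\boldsymbol\tau=\mathbf 0$. Define $\theta>0$ by $\cosh\theta=1+4\kappa$.
2. For $k=1,\dots,T$, perform steps 3–8.
3. Insert $(2-\boldsymbol\tau)\sinh\mathbf v$. Let $\mathbf w^k$ be the least-squares fit over the inserted directions, with residual $\mathbf r\perp V$ and edge vector $\boldsymbol\varepsilon$. If $\boldsymbol\varepsilon=\mathbf 0$, return $\mathbf w^k$.
4. Insert $\boldsymbol\varepsilon\cosh\mathbf v$. Let $\mathbf u$ be a unit vector in the new $V$ orthogonal to the old one, and let $\mathbf f=A^\dagger\mathbf u$.
5. Insert the restriction of $\boldsymbol\varepsilon$ to its entries of largest magnitude. Let $\delta_k$ be the norm of the projection of $\mathbf r$ onto $V$.
6. Insert the restriction $\boldsymbol\varepsilon_S$ of $\boldsymbol\varepsilon$ to $S=\{j:|v_j|=\theta\}$.
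7. If $\boldsymbol\varepsilon_S\ne\mathbf 0$, set $h_k=0$. Otherwise let $h_k$ be the largest $h\le1/(2\delta_k)$ with $\|\mathbf v+h\boldsymbol\varepsilon\|_\infty\le\theta$.
8. Update $\mathbf v\leftarrow\mathbf v+h_k\boldsymbol\varepsilon$ and $\boldsymbol\tau\leftarrow\boldsymbol\tau+\mathbf f^2$.
9. Return $\sum_kh_k\mathbf w^k/\sum_kh_k$.

**Theorem 3.** *On any dataset with at most $\kappa$ features per example, Algorithm 1 makes at most $4T+1$ passes, and its output satisfies $|b_j|\le6\ln(10\kappa)/\sqrt{L_jT^3}$ for every $j$.*

*Proof.* We may assume that the algorithm does not stop in step 3. Fix a round and write

$$Y=\sum_j\varepsilon_j^2\cosh v_j,\qquad Z=\sum_jf_j^2\cosh v_j .$$

The vector $\mathbf z=A(\boldsymbol\varepsilon\cosh\mathbf v)$ has $\langle\mathbf z,\mathbf r\rangle_\mu=Y>0$, so step 4 does enlarge $V$. By Cauchy–Schwarz,

$$Y=\langle\mathbf z,\mathbf u\rangle_\mu\langle\mathbf u,\mathbf r\rangle_\mu\le\sqrt{YZ}\,\delta_k,\qquad\text{so}\qquad Y\le\delta_k^2Z .$$

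Step 5 adds to $V$ an average of vectors $\operatorname{sign}(\varepsilon_j)\mathbf a_j$. This average has norm at most 1 and inner product $\|\boldsymbol\varepsilon\|_\infty$ with $\mathbf r$. Hence $\|\boldsymbol\varepsilon\|_\infty\le\delta_k$ and $|h_k\varepsilon_j|\le1/2$.

The vectors $\mathbf u$ of different rounds are orthonormal, so $\tau_j\le1$ throughout. Consider the potential

$$\Psi=\sum_j(2-\tau_j)(\cosh v_j-1).$$

For $|x|\le1/2$ we have

$$\tfrac12\cosh v\le\cosh(v+x)\le\cosh v+x\sinh v+x^2\cosh v .$$

Step 3 ensures that $\sum_j(2-\tau_j)\varepsilon_j\sinh v_j=0$. The update of $\mathbf v$ therefore raises $\Psi$ by at most $2h_k^2Y\le Z/2$. The update of $\boldsymbol\tau$ then lowers it by at least $Z/2-\|\mathbf f\|_2^2$, and $\|\mathbf f\|_2^2\le\kappa$ by (1). Thus $\Psi\le\kappa T$ at the end. Features never leave $S$, and each contributes at least $4\kappa$ to $\Psi$, so the final $S$ has at most $T/4$ elements.

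Call a round *full* if $h_k=1/(2\delta_k)$. In any other round, either a feature joins $S$ or $\boldsymbol\varepsilon_S\ne\mathbf 0$. By step 6, all later edge vectors are orthogonal to $\boldsymbol\varepsilon_S$. Since $S$ only grows, the vectors $\boldsymbol\varepsilon_S$ of different rounds are mutually orthogonal, and they are supported on the final $S$. Each of the two events thus occurs at most $T/4$ times, and at least $T/2$ rounds are full.

The $\delta_k$ are norms of projections of $\mathbf y$ onto mutually orthogonal subspaces, so $\sum_k\delta_k^2\le1$. Hölder's inequality over the full rounds gives $\sum_kh_k\ge\frac12(T/2)^{3/2}$. The edge vector is affine in $\mathbf w$, so that of the output is $\mathbf v/\sum_kh_k$. Finally, $\|\mathbf v\|_\infty\le\theta\le\ln(10\kappa)$. □

The output $\mathbf 0$ always has bias at most 1. Theorems 2 and 3 therefore match up to an absolute constant for all $\kappa\ge3$ and $t\le1/(32\gamma)$.

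## 7 Two Features per Example

The lever needs examples with three features. With only two, rarity costs a logarithm. In this section $\kappa=2$ and $1\le t\le\gamma^{-1/2}/8$.

*Lower bound.* Take the ladder with $N=2t-1$, all gains equal to 1, marks on the levels $k<t$, and $c_k=e^{-ak}$, where $a=\ln(1/\gamma)/(4t)$. Then $c_kR_k\le1/(1-e^{-a})$, and Lemma 2 gives $B(\mathbf w_t)\ge(1-e^{-a})/4$. The two copies have mass at most $4t$, so the normalized frequencies are at least $e^{-2at}/(8t)\ge\gamma$.

*Upper bound.* Parallel boosting without momentum is the update $\mathbf w\leftarrow\mathbf w+\mathbf b(\mathbf w)/2$. After $s$ steps its biases are $\mathbf b^s=(I-P/2)^s\mathbf b(\mathbf 0)$. The next lemma adapts an entropy argument of Benjamini et al. [3] and is proved in the appendix.

**Lemma 3.** *If $\kappa=2$, then $\sum_{s\ge0}(b_j^s)^2\le8\ln(4/L_j)$ for every $j$.*

Let $\Lambda=\ln(4/\gamma)$. If $t<4\Lambda$ we output $\mathbf 0$. Otherwise let $H=\lfloor t^2/(4\Lambda)\rfloor\ge t^2/(8\Lambda)$. By Lemma 3, the polynomial $p(\lambda)=\frac1H\sum_{s<H}(1-\lambda/2)^s$ gives bias at most $\sqrt{8\Lambda/H}\le8\Lambda/t$.

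We reduce its degree in the standard way [16]. If $W_s$ is a sum of $s$ independent random signs and $T_k$ is the Chebyshev polynomial, then $x^s=\mathbb E\,T_{|W_s|}(x)$. Replace $|W_s|$ by $\min\{|W_s|,t\}$. The new polynomial has degree at most $t$ and still equals 1 at $\lambda=0$. By Hoeffding's inequality it differs from $p$ by at most $4e^{-t^2/(2H)}\le\gamma^2/4$ on $[0,2]$. Since $\sum_jL_jb_j(\mathbf 0)^2\le2$, no bias changes by more than $\gamma\le\Lambda/t$.

**Theorem 4.** *For $1\le t\le\gamma^{-1/2}/8$, the best bias that a parallel method with $t$ passes can guarantee on $\mathcal D(2,\gamma)$ is $\Theta(\min\{1,\ln(1/\gamma)/t\})$. It is attained by a linear method whose polynomial depends only on $t$ and $\gamma$.*

*BOOM misses this rate.* The cause is the guarantee (2) itself. Nesterov's method is known to be exponentially unstable on non-quadratic losses [1]. Here the loss is quadratic, and the error grows because it is focused on a rare feature.

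Fix a polynomial $p$ of degree at most $t$ with $p(0)=1$ that satisfies (2) for $\kappa=2$. Assume $t\ge\ln(1/\gamma)$, and put $\alpha=\frac16\ln(1/\gamma)$ and $a=\alpha/t\le1$. Take examples $k=-t,\dots,t+1$, where example $k$ contains features $k-1$ and $k$ and has mass proportional to $e^{ak}$. The normalized frequencies are at least $e^{-3\alpha}/(4t)\ge\gamma$.

For complex $x$, the vector $r_k=(-1)^ke^{-xk}$ satisfies $(M\mathbf r)_k=\lambda(x)r_k$ except at the two end examples, and its mean over the examples of feature 0 is $\beta(x)$, where

$$\beta(x)=\frac{1-e^{a-x}}{1+e^a},\qquad\lambda(x)=(1-e^x)\beta(x).$$

For imaginary $x$ and $|\omega|=1$, use the labels $\operatorname{Re}(\omega r_k)$. The end examples are too far away to affect feature 0, so its final bias is $\operatorname{Re}\big(\omega\beta(x)p(\lambda(x))\big)$. Also $|\beta(x)|\ge\tanh(a/2)\ge a/3$. Let $\phi(\zeta)=p(\lambda(\zeta/t))$, and let $m\ge1$ be the maximum of $|\phi|$ on the imaginary axis. A suitable choice of $x$ and $\omega$ then gives bias at least $am/3$.

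The function $\phi$ is a Laurent polynomial of degree at most $t$ in $e^{\zeta/t}$, so $|\phi(\zeta)|\le me^{|\zeta|}$ by the maximum principle. For real $x\in[0,a]$ we have $\lambda(x)\in[0,1]$, and $\lambda(x)\ge ax/8$ when $x\le a/2$. In particular $\lambda(512/(\alpha t))\ge64/t^2$ once $\alpha\ge32$. For small $\gamma$, (2) thus shows that $\phi$ meets the hypotheses of the following lemma, also proved in the appendix.

**Lemma 4.** *Let $\alpha\ge5000$, and let $\phi$ be entire and real on the real axis, with $|\phi(\zeta)|\le me^{|\zeta|}$. Suppose that $\phi(0)=1$, that $|\phi|\le1$ on $[0,\alpha]$, and that $|\phi(512/\alpha)|\le1/2$. Then $m\ge3^{\alpha/30000-1}$.*

Substituting into the bound $am/3$ proves our last result. The exponent it gives is very small, and we have not tried to optimize it.

**Theorem 5.** *There are absolute constants $c,\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$ and $\ln(1/\gamma)\le t\le\gamma^{-1/2}/8$. Any linear method whose polynomial is fixed in advance and satisfies (2) with $\kappa=2$, in particular BOOM, has $B(\mathbf w_t)\ge\gamma^{-c}/t$ on some dataset in $\mathcal D(2,\gamma)$.*

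## 8 Conclusions

For the squared loss, and in the stated ranges of $t$, we have determined up to constants how well parallel methods can fit rare features. For $\kappa\ge3$, BOOM's rate is optimal among linear methods that do not increase the loss, and a nonlinear rule improves on it polynomially.

These are worst-case results, and the hard datasets for $\kappa\ge3$ force large weights on rare features. We have not treated the logistic loss or $\ell_1$ regularization. Algorithm 1 assumes exact arithmetic and stores $O(t)$ numbers per feature, and we do not know whether BOOM's constant memory per feature allows the same rate. It is also open whether a method that tells features apart by private random bits can avoid the factor $\log\kappa$ in Theorem 2.

## Appendix

**Proof of Lemma 3.** Define a Markov chain $Q$ on the states $(k,\pm)$, where $k$ is a feature. With probability $1/2$ it stays put. Otherwise it draws an example $i$ containing $k$, with probability $\mu_i/L_k$. If that example is $\{k,l\}$, the chain moves to $l$ and flips its sign. If it is $\{k\}$, the chain stays at $k$ and draws a fresh uniform sign.

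The chain is reversible for $\pi(k,\pm)=L_k/Z$, where $Z=2\sum_kL_k\le4$. On functions that are odd in the sign, $Q$ acts as $I-P/2$.

Start the chain at $(j,+)$, and let $f_s$ be its density with respect to $\pi$ at time $s$, so that $f_{s+1}=Qf_s$. Then

$$b_j^s=\frac1Z\sum_i\mu_iy_i\sum_kx_{i,k}\big(f_s(k,+)-f_s(k,-)\big).$$

For an example $\{k,l\}$, regroup the inner sum as $[f_s(k,+)-f_s(l,-)]+[f_s(l,+)-f_s(k,-)]$. Every difference, including that of a one-feature example, is now taken along a transition to which example $i$ contributes stationary flow at least $\mu_i/(4Z)$ in each direction. Hence

$$|b_j^s|\le2\sum_{\omega,\omega'}\pi(\omega)Q(\omega,\omega')|f_s(\omega')-f_s(\omega)|\le2\Gamma_s,$$

where

$$\Gamma_s=\sum_{\omega,\omega'}\pi(\omega)Q(\omega,\omega')|f_s(\omega')-f_{s+1}(\omega)| .$$

The second inequality is the triangle inequality on the terms with $\omega'\ne\omega$, combined with $1-Q(\omega,\omega)\le Q(\omega,\omega)$.

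For each $\omega$ with $f_{s+1}(\omega)>0$, Pinsker's inequality gives

$$\Big(\sum_{\omega'}Q(\omega,\omega')|f_s(\omega')-f_{s+1}(\omega)|\Big)^2\le2f_{s+1}(\omega)\sum_{\omega'}Q(\omega,\omega')f_s(\omega')\ln\frac{f_s(\omega')}{f_{s+1}(\omega)} .$$

The other states contribute nothing to $\Gamma_s$. Let $\mathrm{Ent}_s=\sum_\omega\pi(\omega)f_s(\omega)\ln f_s(\omega)\ge0$. Since $\sum_\omega\pi(\omega)f_{s+1}(\omega)=1$, Cauchy–Schwarz yields $\Gamma_s^2\le2(\mathrm{Ent}_s-\mathrm{Ent}_{s+1})$. Sum over $s$ and use $\mathrm{Ent}_0=\ln(Z/L_j)$. □

**Proof of Lemma 4.** Let $D$ be the least positive integer with $3^D\ge m$. As $m\ge\phi(0)=1$, we have $m\ge3^{D-1}$, so it suffices to show that $D\ge\alpha/30000$. We may assume $D<9\alpha$.

Let $\hat\phi$ be the Taylor polynomial of $\phi$ at 0 of degree $D$. Cauchy's estimate on the circle of radius $D$ shows that on $[0,D/9]$,

$$|\phi-\hat\phi|\le me^D\sum_{k>D}9^{-k}\le\frac18 .$$

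Thus $|\hat\phi|\le9/8$ on this interval. Markov's inequality for polynomials then gives $|\hat\phi'|\le\frac{2D^2}{D/9}\cdot\frac98\le21D$ there. The point $512/\alpha$ lies in the interval, $\hat\phi(0)=1$, and $|\hat\phi(512/\alpha)|\le5/8$. Therefore $3/8\le21D\cdot512/\alpha$, which gives $D\ge\alpha/30000$. □
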